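\documentclass[12pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[proposition]{Assumption}
\newtheorem{example}[proposition]{Example}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{Secret Bounties and the Time Needed\\ to Break a Wrong Cascade}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A society is in a cascade on action zero. An imperfect test with a common cost can
prove that the state is one, and a sponsor with commitment can pay at most $V$ for
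proof. Agents draw private signals from a finite set, know the date, and see all
earlier actions. The sponsor sees who tests. If agents also see earlier offers or
earlier tests, the risk of a wrong action falls at most polynomially in $V$. If both
are secret it can fall exponentially, and we find its minimum up to a constant
factor. Our main result gives the number of agents needed to reach a small risk
$\eps$. Let the cap be a fixed multiple, above one, of the smallest cap that
suffices. If a failed test by the most optimistic type is good news about state one,
the number is of order $\log(1/\eps)\log\log(1/\eps)$. Otherwise it is of order
$\log^2(1/\eps)$, and we derive the leading constant.
\end{abstract}

\noindent\textit{Keywords:} Information cascades, Costly verification, Bounties,
Information design, Sequential testing
\par\noindent\textit{JEL classification:} D83; D82; C73

\section{Introduction}

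Suppose that banks decide, one at a time, whether to retire an encryption library.
All have kept it so far, and no bank's own experience is alarming enough to break
with the others. A costly audit may expose a flaw if there is one. A foundation will
pay for a demonstrated flaw, but its prize is limited. If it posts the prize, the
first few banks audit. Their failures discourage the rest, and the audits soon stop.
Much of the prize has gone to reward banks that would have audited for less. Suppose
instead that the foundation approaches the banks in confidence, beginning on a date
drawn at random. A bank that receives an offer cannot tell whether it is the first to
be asked or the fortieth. The chance of being early now pays for the audits that come
late. How much protection can the prize buy in this way, and how long does it take?

We study these questions in the model of \citet{CL2025}, allowing any finite set of
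private signals. Each agent sees a signal, may pay for a test that sometimes proves
state one, and then acts. Cheredina and Lukyanov take the reward rule as given and
make every test public. We start from a cascade on action zero and let a sponsor
commit to any rule for private offers and private messages. Offers are paid only for
proof and cannot exceed $V$. The sponsor sees who tests. He cannot hide the date, the
actions, or a proof.

Take the signal, test, and cost of one of their examples, a prior of $1/5$, and
$V=15$. A posted bounty leaves the wrong cascade in place with probability $2^{-5}$
in state one. Secret offers with the same cap reduce this probability to $2^{-38}$,
and no policy takes it below $2^{-39}$ (Example~\ref{ex:main}). In general the
smallest risk falls exponentially in $V$. Theorem~\ref{thm:risk} determines it up to
a constant factor. Both the offers and the tests must be secret. If later agents see
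either of them, the risk falls at most polynomially.

Secrecy takes time. Late tests are sustained by the possibility that the search has
barely begun, so the sponsor must hold back on some histories. Those histories have to
be searched later, which requires holding back on others.
Theorem~\ref{thm:time}, our main result, determines how fast this chain can be brought
to an end. Let $\eps$ be the target risk and let the cap be a fixed multiple, above
one, of the smallest cap that can reach it. As $\eps\to0$, the least number of agents
is of order
\[
 \log^2(1/\eps)\quad\text{if }(1-p)\Lambda\leq1,
 \qquad
 \log(1/\eps)\log\log(1/\eps)\quad\text{if }(1-p)\Lambda>1 .
\]
Here $p$ is the probability that a test succeeds in state one and $\Lambda$ is the
largest likelihood ratio of a signal. In the first case we obtain the leading
constant. The theorem also covers larger caps, provided $\log V=o(\log(1/\eps))$.

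The dividing line is the condition under which, in \citet[Section~5.1]{CL2025}, an
optimist's willingness to test outweighs her failure. There it signs one step of
belief updating. Here it decides whether the sponsor can accumulate favorable
evidence that is short of proof and that nobody else has seen. When he can, a policy
of optimal order suspends the search after a run of volunteers, just when it looks
most promising.

Section~\ref{sec:lit} reviews earlier work and Section~\ref{sec:model} sets out the
model. Section~\ref{sec:offers} describes the testing that offers can induce.
Section~\ref{sec:results} gives the main results, and Section~\ref{sec:ext} treats
unobserved tests, other priors, and an expected budget. The longer proofs are in
Appendix~\ref{app}.

\section{Related literature}\label{sec:lit}

\citet{CL2025} add verification to the cascade models of \citet{Banerjee1992} and
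\citet{BHW1992}. We use their test, payoffs, and private testing rule. In their
closed forms the probability of a wrong cascade in state one is of order $1/V$ for a
large bounty. They do not solve the sponsor's problem.

The idea of concealing an agent's place in line is not ours. In
\citet{GS2009} a planner asks voters in random order to acquire information, without
telling them their position or the earlier reports. \citet{JSC2016} observe that a
clock can undo such a scheme. They show that a random starting date approximately
conceals the order of moves, and they bound the time needed for a given degree of
concealment. We use a random start for the same purpose. Our sponsor needs only
enough concealment to keep agents willing to test, and he can adapt the delay to what
he learns from them. The time required then depends on their private signals.

\citet{HKL2017} show that withholding news of success, together with sharing the
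prize, can prolong experimentation. In \citet{EGKR2023} feedback converts a fixed
prize fully into effort. Their contestants are long-lived and start with no private
signal about a common state. \citet{KMP2014} and \citet{CH2018} induce exploration by
pooling it with recommendations based on good news already in hand, and
\citet{GKP2021} study disclosure when signals are costly. In our model a proof is
public and ends the search, so it cannot be used in this way.

\citet{BHJ2026} show that, for unbounded signals with regular tails, disclosure and a
finite budget of action subsidies cannot make the expected number of mistakes finite
when it is infinite without them. \citet{KohLi2026} study disclosure when agents
generate evidence about the action they choose. In both papers the designer controls
what later agents learn about the evidence. Our sponsor has to work with informative
actions that remain public.

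The stopping rule behind Theorem~\ref{thm:risk} is that of \citet{Wald1945}. Ranking
experiments by information per unit of cost follows \citet{Chernoff1959} and
\citet{Verdu1990}. The relevant cost here includes the rents of optimistic types. We
know of no earlier counterpart to the two regimes of Theorem~\ref{thm:time}.

\section{Model}\label{sec:model}

The state $\theta\in\{0,1\}$ equals one with probability $\pi\in(0,1)$, and
$\omega=\pi/(1-\pi)$. We write $\Pb_\theta$ and $\Ex_\theta$ when conditioning on it.
Agent $t=1,2,\ldots$ draws a signal from a finite set with at least two elements.
Signals are conditionally independent, with probabilities $b_\theta(s)>0$. The
likelihood ratios $\ell(s)=b_1(s)/b_0(s)$ are distinct, and $\Lambda$ is the largest.

After seeing her signal the agent may test at cost $c>0$. Independently of all other
draws, a test yields proof with probability $p\in(0,1)$ in state one. It never does so
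in state zero. She then chooses $a_t\in\{0,1\}$ and earns one if $a_t=\theta$. If she
produces proof she also collects her offer $v_t$. Ties are resolved in favor of
abstention and of action one. Her \emph{record} consists of her testing decision, its
result, and her action.

The sponsor commits to a \emph{policy}. It gives agent $t$ a private offer
$v_t\in[0,V]$ and a private message, as functions of the earlier records and of a
random seed that is independent of everything else. Agents know the policy and the
date. They see all earlier actions and any proof. They learn about earlier offers and
failed tests only through these observations and what the sponsor tells them. After a
proof there are no further offers and everyone takes action one. Agents are Bayesian
and act once, so a policy determines their behavior recursively.

The \emph{risk} at date $T$ is $\Pb(a_T\neq\theta)$. Let $R(V)$ be its infimum over
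all dates and policies. Let $T(V,\eps)$ be the first date at which some policy has
risk at most $\eps$. Except in Section~\ref{sec:priors}, we start strictly inside the
region where, without a bounty, all types abstain and take action zero.

\begin{assumption}\label{as:trap}
$\omega\Lambda/(1+\omega\Lambda)<\min\{1/2,c/p\}$.
\end{assumption}

Our lower bounds require only agent $T$ to be accurate. The policies we construct
under Assumption~\ref{as:trap} do more. Nobody takes action one before proof, so the
only mistake is a wrong cascade that has not yet been broken.

We take $V$ large and measure it by
\begin{equation}\label{eq:M}
 M=\omega\left(\frac{1+V}{c}-\frac1p\right).
\end{equation}
The letter $K$ denotes a large constant that may change from line to line. It never
depends on $V$, $\eps$, the date, or the policy. We write $X\asymp Y$ if
$1/K\leq X/Y\leq K$, and $X\sim Y$ if $X/Y\to1$.

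\section{Who accepts an offer?}\label{sec:offers}

An agent with belief $x$ and offer $v$ gains
\[
 p(1+v)x+\max\{(1-p)x,1-x\}-\max\{x,1-x\}-c
\]
by testing \citep[Proposition~4.1]{CL2025}. This is at most $p(1+v)x-c$, with equality
for $x\leq1/2$. It is at least $pvx-c$, with equality for $x\geq1/(2-p)$. The last
range is where she takes action one after a failure.

Let $\F_t$ be generated by the seed and the first $t$ records. On histories without
proof, let $Z_t$ be the product of the likelihood ratios of these records, with
$Z_0=1$. There is a constant $K_0\geq1$ with $|\log(Z_t/Z_{t-1})|\leq K_0$. For
$G\in\F_t$ we call $\Pb_0(G)$ its \emph{mass} and
\[
 \Pb_1(G,\ \text{no proof by date }t)=\Ex_0[Z_t\one_G]
\]
its \emph{weight} at that date. The total weight $S_t=\Ex_0Z_t$ is the probability in
state one that proof is still missing.

Let $z_t$ be the expectation of $Z_{t-1}$ under $\Pb_0$ given what agent $t$ knows
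before her signal. Her odds after signal $s$ are $\omega z_t\ell(s)$. Let $A_t$ be the
set of signals at which she would test. It is $\F_{t-1}$-measurable. For a nonempty
set $A$ of signals, put
\[
 \alpha_A=\sum_{s\in A}b_0(s),\qquad \beta_A=\sum_{s\in A}b_1(s),\qquad
 \kappa_A=\frac{\beta_A}{\min_{s\in A}\ell(s)}\geq\alpha_A .
\]
Set $\kappa_\varnothing=0$ and $\kappa_t=\kappa_{A_t}$. We call $\kappa_A$ the
\emph{virtual cost} of $A$. It can exceed the probability of a test in state zero
because an offer that attracts the least optimistic member of $A$ overpays the others.

\begin{lemma}\label{lem:budget}
For every policy and every event $G$ known to agent $t$ before her signal,
\[
 \Ex_0[\kappa_t\one_G]\leq M\,\Pb_1(G,\ \text{proof at date }t).
\]
In particular, $\Ex_0\kappa_t\leq M(S_{t-1}-S_t)$.
\end{lemma}

\begin{proof}
A type who tests has $p(1+V)x>c$. By \eqref{eq:M} this is equivalent to
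$pMz_t\ell(s)>1$. For the lowest type in $A_t$ it gives
$\kappa_t\leq Mp\beta_{A_t}z_t$. Take the expectation over $G$ under $\Pb_0$.
\end{proof}

The bound is close to sufficient. An \emph{upper set} consists of all signals whose
likelihood ratio exceeds some cutoff. A \emph{plan} chooses an upper set, possibly
empty, at each history of the sponsor. We say that he \emph{invites} that set. The
\emph{pool} of $A$ at date $t$ is the event that he invites $A$ then. Its weight is
measured before agent $t$ moves. By Assumption~\ref{as:trap} we can fix $\bar z>1$
such that $z_t\leq\bar z$ puts every type's belief below $\min\{1/2,c/p\}$.

\begin{lemma}\label{lem:implement}
Suppose that at every date each pool of positive mass $g$ and weight $f$ satisfies
$f\leq\bar zg$ and, if its set $A$ is nonempty,
\begin{equation}\label{eq:ic}
 Mp\beta_Af>\kappa_Ag .
\end{equation}
Then some policy makes exactly the invited types test, and every action is zero until
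proof.
\end{lemma}

\begin{proof}
Tell the agent the invited set, and let her offer depend only on that set and the
date. By induction earlier actions tell her nothing, so $z_t=f/g\leq\bar z$. She takes
action zero without proof and tests exactly when $p(1+v)x>c$. At $v=0$ nobody tests.
At $v=V$ the lowest type in $A$ strictly prefers to test, by \eqref{eq:ic}. Choose $v$
just above the offer that makes this type indifferent.
\end{proof}

The sponsor could also use messages to make actions informative, which costs him
nothing. Call a date before proof \emph{revealing} if two signals would lead to
different actions in the absence of proof. Since actions are public, there are few
such dates.

\begin{lemma}\label{lem:actions}
Under every policy the number $N$ of revealing dates satisfies
$\Pb_\theta(N>k)\leq Ke^{-k/K}$ for all $k\geq0$ and both states. At every other date
before proof, $A_t$ is an upper set.
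\end{lemma}

The proof is in Appendix~\ref{app:actions}. In one case there are no revealing dates
at all.

\begin{lemma}\label{lem:monotone}
If $(1-p)\Lambda\leq1$, then under every policy $Z_t$ is nonincreasing and every
action is zero until proof. The risk at date $T$ is $\pi S_T$.
\end{lemma}

\begin{proof}
If $Z_{t-1}\leq1$ almost surely, then $z_t\leq1$. All types have beliefs below $1/2$,
so $A=A_t$ is an upper set and the action without proof is zero. A failure multiplies
$Z$ by $(1-p)\beta_A/\alpha_A\leq1$. An abstention multiplies it by
$(1-\beta_A)/(1-\alpha_A)\leq1$, and leaves it unchanged if $A$ is empty.
\end{proof}

\section{Learning with and without secrecy}\label{sec:results}

\subsection{The smallest attainable risk}

At a date that is not revealing, the expected fall in $\log Z$ in state zero is
$I_{A_t}$, where $I_\varnothing=0$ and
\begin{equation}\label{eq:I}
 I_A=\alpha_A\log\frac{\alpha_A}{(1-p)\beta_A}
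 +(1-\alpha_A)\log\frac{1-\alpha_A}{1-\beta_A}.
\end{equation}
The second term is zero when every type tests. Maximizing over nonempty upper sets,
define
\[
 \gamma=\max_A I_A/\kappa_A .
\]
For symmetric binary signals of precision $q$ it is best to invite the high type
alone, and $\gamma=-\log(1-p)+(2q-1)(\log\Lambda)/(1-q)$.

\begin{theorem}\label{thm:risk}
Under Assumption~\ref{as:trap}, $R(V)\asymp e^{-\gamma M}$ as $V\to\infty$.
\end{theorem}

The upper bound uses the following \emph{random-start plan} with parameters $L$ and
$h$. Let $A$ attain $\gamma$, let $H$ be the set containing only the most favorable
signal, and put $n=\lceil L/(p\beta_H)\rceil$. The sponsor starts at date $t$ with
probability
\begin{equation}\label{eq:start}
 d_t=(1-e^{-h})e^{-h(t-1)} .
\end{equation}
He then invites $A$ at consecutive dates until $Z\leq e^{-L}$ or $n$ dates have passed.
Each way of stopping without proof has probability at most $e^{-L}$ in state one, so
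the final weight is at most $2e^{-L}$.

\begin{lemma}\label{lem:start}
There is a constant $K_1$ with the following property. If $L$ is large and $hn\leq1$,
every pool of the random-start plan has weight at most its mass, and the pool of $A$
satisfies
\[
 \kappa_Ag\leq e^{hn}\,\frac{L+K_1}{\gamma}\,p\beta_Af .
\]
\end{lemma}

\begin{proof}
Condition on the start, and let $g_j$ and $f_j$ be the mass and weight of the event
that the search continues after $j$ invitations. By Wald's identity
$I_A\sum_jg_j\leq L+K_0$. Therefore
\[
 G_t:=\kappa_A\sum_{j<t}g_j\leq\min\{\kappa_At,(L+K_0)/\gamma\}.
\]
The probability in state one of proof within $t$ invitations is
\[
 \Phi_t:=p\beta_A\sum_{j<t}f_j\geq\max\{p\beta_A,\ 1-(1-p\beta_A)^t-2e^{-L}\}.
\]
Use the first terms for $t\leq\sqrt L$ and the second terms for $t>\sqrt L$. For large
$L$ they give $G_t\leq\Phi_t(L+K_0+1)/\gamma$. The pool of $A$ at date $t$ has
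\[
 g=d_t\sum_{j<t}e^{hj}g_j,\qquad f=d_t\sum_{j<t}e^{hj}f_j .
\]
Since $g_j=0$ for $j\geq n$, the inequality follows with $K_1=K_0+1$.

The search cannot stop in fewer than $L/K_0$ dates. For $t\leq L/K_0$ we thus have
$f_j\leq1=g_j$ in every term. For later dates $g\geq d_tL/K_0$ and
$f\leq d_te/(p\beta_A)$. Hence $f\leq g$. Finally, split the uninvited pool by
starting date. Each part has not started, or has stopped with $Z\leq e^{-L}$, or
consists of all histories with a given start at least $n$ dates ago. In each case its
weight is at most its mass.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
Take $L=\gamma M-K_1-1$ and $h$ small enough that $hn\leq1$ and
$e^{hn}(L+K_1)<\gamma M$. By Lemmas~\ref{lem:implement} and \ref{lem:start} the plan
can be implemented. Its limiting risk is at most $2\pi e^{-L}$.

For the converse, Lemma~\ref{lem:actions} bounds the relative entropy of $\Pb_0$ with
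respect to $\Pb_1$ on $\F_T$:
\begin{equation}\label{eq:kl}
 D_T:=\Ex_0[-\log Z_T]\leq\gamma\sum_t\Ex_0\kappa_t+K_0\Ex_0N
 \leq\gamma\sum_t\Ex_0\kappa_t+K .
\end{equation}
The sum is at most $M$ by Lemma~\ref{lem:budget}. The inequality of \citet{BH1979}
states that $\Pb_0(G)+\Pb_1(G^c)\geq\frac12e^{-D_T}$ for every $G\in\F_T$. Apply it to
$G=\{a_T=1\}$.
\end{proof}

\begin{example}\label{ex:main}
Take binary signals with $q=2/3$, and let $p=1/2$, $c=1/5$, $\pi=1/5$, and $V=15$.
Then $M=39/2$, $\gamma=2\log2$, and $(1-p)\Lambda=1$. With a posted bounty and public
tests, both types test at $Z=1,1/2,1/4$. Only the high type tests at $Z=1/8,1/16$, and
testing ends at $Z=1/32$. The wrong cascade survives with probability $2^{-5}$ in
state one.

Now use a random start and invite the high type until $38$ agents have declined. The
wrong cascade survives with probability $2^{-38}$. In the notation of the proof of
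Lemma~\ref{lem:start}, $G_t\leq\min\{t/3,19\}$ and
$\Phi_t\geq\max\{1/3,1-(2/3)^t-2^{-38}\}$. Thus $M\Phi_t-G_t\geq1/6$ for all $t$. The
length of the search has a geometric tail, so \eqref{eq:ic} holds for small $h$. No
policy has revealing dates here, and Jensen's inequality gives
$S_T\geq e^{-\gamma M}=2^{-39}$.
\end{example}

\subsection{What must be kept secret?}

Say that tests are public if every agent sees all earlier testing decisions, and that
offers are public if she sees all earlier offers. The sponsor may still send private
messages.

\begin{proposition}\label{prop:public}
Let $V$ be large. If tests and offers are both public, the risk is at least $1/(KV)$
at every date. If either is public, it is at least $V^{-K}$.
\end{proposition}

\begin{proof}
Every policy satisfies
\begin{equation}\label{eq:minrisk}
 \Pb(a_T\neq\theta)=\Ex_0\big[(1-\pi)\one\{a_T=1\}+\pi Z_T\one\{a_T=0\}\big]
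 \geq\Ex_0[\min\{1,Z_T\}]/K .
\end{equation}
Suppose both are public. By induction $Z_{t-1}$ is a function of the earlier offers
and records, so $z_t=Z_{t-1}$. Once $Z\leq1/(pM\Lambda)$, every type abstains and
takes action zero. Hence $Z_T\geq1/(KM)$, and \eqref{eq:minrisk} gives the first
claim.

For the second it suffices, by \eqref{eq:kl} and the inequality that follows it, to
show that $\sum_t\Ex_0\kappa_t\leq K\log V$. Suppose tests are public and consider the
dates preceded by exactly $k$ tests. At most one test occurs at these dates, and
$\kappa_A\leq K\alpha_A$, so their expected virtual cost is at most $K$. By
Lemma~\ref{lem:budget} it is also at most $M(1-p)^k$. Summing the smaller bound over
$k$ gives the result. Appendix~\ref{app:offers} treats public offers.
\end{proof}

\subsection{How many agents are needed?}

Write $E=\log(1/\eps)$. By Theorem~\ref{thm:risk} the smallest cap that reaches risk
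$\eps$ has $\gamma M=E+O(1)$. A sponsor who could order agents to test would need only
$O(E)$ of them. To describe what voluntary testing requires, let
\[
 \Psi(u)=\max_A\{I_A-u\kappa_A\},\qquad u\geq0,
\]
where $A$ ranges over upper sets, including the empty set. This is the net information
from one date when a unit of virtual cost has price $u$. It is nonincreasing, and
positive exactly for $u<\gamma$. For $u$ and $x$ in $(0,\gamma)$, define
\begin{equation}\label{eq:C}
 J(u)=\int_u^\gamma\frac{\Psi(v)}{v}\,dv,\qquad
 y(x)=\max_{0<u<x}\frac{x-u}{J(u)},\qquad
 C(x)=\int_0^xy(v)\,dv .
\end{equation}

\begin{theorem}\label{thm:time}
Suppose Assumption~\ref{as:trap} holds. Let $\eps\to0$, and let $V$ vary with $\eps$
so that $\limsup E/M<\gamma$ and $\log M=o(E)$.
\begin{enumerate}
\item[(i)] If $(1-p)\Lambda\leq1$, then $T(V,\eps)\sim M^2C(E/M)$.
\item[(ii)] If $(1-p)\Lambda>1$, then $T(V,\eps)\asymp E\log(E/\log M)$. The constants
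may depend on $\limsup E/M$.
\end{enumerate}
\end{theorem}

When $M$ is proportional to $E$, the two orders are $E^2$ and $E\log E$. When
$M/E\to\infty$, part (i) reduces to $T(V,\eps)\sim E^2/(2I_{\max}\log(M/E))$, where
$I_{\max}=\Psi(0)$. With binary signals and $p=1/2$, the first regime holds for
$q\leq2/3$ and the second for $q>2/3$.

To see where the difference comes from, take $M$ proportional to $E$. Searching a set
of histories until little weight remains takes about $E$ dates. If the set has mass
$g$, Lemma~\ref{lem:budget} requires the sponsor to hold in reserve a weight of order
$g$ while he does so. The reserve must then be searched in turn. Its value as an
incentive is its weight, and the cost of searching it is governed by its mass.

If $(1-p)\Lambda\leq1$, no event has more weight than mass. Each reserve can then be
smaller than the last only by a bounded factor, and about $E$ rounds are needed. The
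lower bound in Appendix~\ref{app:neglower} makes this precise for all adaptive
policies. When $S_t$ still has to fall by a factor $e^{xM}$, each unit fall in its
logarithm takes about $My(x)$ dates. Adding these up gives $M^2C(E/M)$.

If $(1-p)\Lambda>1$, the sponsor can invite the most optimistic type alone and set
aside the histories on which many agents in a row volunteer. A reserve of this kind
with weight $f$ has mass about $f^\vartheta$ for some $\vartheta>1$. Successive
reserves shrink at a doubly exponential rate, and about $\log E$ rounds suffice. They
cannot shrink faster than doubly exponentially. Every invitation risks producing
proof, and Lemma~\ref{lem:actions} limits what can be learned from actions.

\section{Robustness and extensions}\label{sec:ext}

\subsection{Tests that the sponsor cannot observe}

A sponsor may reward proof because he has no way to confirm an unsuccessful attempt.
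Suppose that he sees only actions and proof.

\begin{proposition}\label{prop:hidden}
In this model Theorem~\ref{thm:risk} holds with $I_A$ replaced by $-\log(1-p\beta_A)$
in all definitions. With the same replacement, the conclusion of
Theorem~\ref{thm:time}(i) holds whatever the value of $(1-p)\Lambda$.
\end{proposition}

\begin{proof}
Define $\F_t$ and $Z_t$ from what the sponsor now sees. As in
Lemma~\ref{lem:monotone}, induction shows that actions are zero until proof and that
$A_t$ is an upper set, now with $Z_t=(1-p\beta_{A_t})Z_{t-1}$.
Lemmas~\ref{lem:budget} and \ref{lem:implement} are unchanged. Beyond these facts,
the proofs of the two results use only the following. The changes in $\log Z$ are
bounded and nonpositive, with conditional mean $-I_{A_t}$ in state zero. They are
independent along a fixed sequence of invited sets. Inviting all types multiplies $Z$
by $1-p$. Each of these holds here.
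\end{proof}

The exponential gain therefore does not depend on monitoring. Monitoring matters for
speed. If $(1-p)\Lambda>1$ and the cap is a large fixed multiple of $E$, a confidential
register of attempts lowers the number of agents from order $E^2$ to order $E\log E$.

\subsection{Other priors and an expected budget}\label{sec:priors}

Lemmas~\ref{lem:budget} and \ref{lem:actions} do not use Assumption~\ref{as:trap}.
Neither do Proposition~\ref{prop:public} and the lower bound in
Theorem~\ref{thm:risk}.

\begin{proposition}
For every interior prior, $-\log R(V)\asymp V$ as $V\to\infty$.
\end{proposition}

\begin{proof}
It remains to construct a policy. Fix odds $\omega_0<\omega$ that satisfy
Assumption~\ref{as:trap}. Disclose all records and offer $V$ while the public odds
exceed $\omega_0$. For large $V$ every type tests. In state zero the log odds have
bounded increments with mean at most $\log(1-p)$, so this phase ends almost surely in
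either state. If it ends without proof, the odds lie in
$[e^{-K_0}\omega_0,\omega_0]$. Treat them as a new prior and use the plan of
Theorem~\ref{thm:risk}. Its constant $K_1$ does not depend on the prior, so the
limiting risk is at most $Ke^{-V/K}$.
\end{proof}

Finally, remove the cap and require only that the expected payment be at most $\pi V$.
Using $v_t$ for $V$ in the proof of Lemma~\ref{lem:budget} gives
$\sum_t\Ex_0\kappa_t\leq\omega(1+V)/c=M+\omega/p$. The lower bound in
Theorem~\ref{thm:risk} survives. Under Assumption~\ref{as:trap}, the freedom to make
arbitrarily large offers thus lowers the smallest risk by at most a constant factor.

\section{Conclusion}

A posted prize is spent mostly on the first investigators. If offers and tests are
kept secret, the same prize makes a wrong cascade exponentially unlikely. The cost is
delay, and its order depends on what the sponsor learns from an unsuccessful
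volunteer. If every record short of proof is discouraging, the number of agents is
quadratic in the logarithm of the target risk, for caps proportional to that
logarithm. If a volunteer's optimism outweighs her failure, it is nearly linear.

We have not determined the leading constant in the second case. We have also assumed
that the sponsor can commit and that agents cannot compare offers. Our criterion is
the risk at a given date. A sponsor who counts every mistake and every test along the
way would face a different tradeoff between secrecy and delay.

\appendix
\section{Proofs}\label{app}

\subsection{What public actions can reveal}\label{app:actions}

\begin{proof}[Proof of Lemma~\ref{lem:actions}]
We combine the overturning principle of \citet{SS2000} with a variance bound of the
kind used by \citet[Lemma~2.4]{IL2025}. Let $\mu_t$ be the belief of an observer who
sees only the actions and any proof before date $t$. Call $a_t$ \emph{contrary} if it
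differs from $\one\{\mu_t\geq1/2\}$. When she acts, agent $t$ knows all that the
observer will know at $t+1$. Hence $\mu_{t+1}\geq1/2$ after action one and
$\mu_{t+1}\leq1/2$ after action zero.

Choose $d>0$ so that, at any belief within $d$ of $1/2$, one signal allows accuracy at
least $1/2+2d$. Condition on the observer's history. If $|\mu_t-1/2|\leq d$, the
agent's accuracy is $1/2+\Ex|\mu_{t+1}-1/2|\geq1/2+2d$, so
$\Ex|\mu_{t+1}-\mu_t|\geq d$. Otherwise a contrary action moves the belief by at least
$d$. In both cases the probability of a contrary action is at most
$d^{-2}\Ex(\mu_{t+1}-\mu_t)^2$.

Since $\mu_t$ is a martingale in $[0,1]$, the expected number of contrary actions after
any history of the observer is at most $1/(4d^2)$. By Markov's inequality, each further
block of $\lceil1/(2d^2)\rceil$ contrary actions has conditional probability at most
$1/2$. Their total number $N'$ therefore has a geometric tail under $\Pb$, and so under
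each $\Pb_\theta$.

At a revealing date, given $\F_{t-1}$ and the state, a contrary action has probability
at least $b=(1-p)\min_{\theta,s}b_\theta(s)$. Comparison with independent trials and
Hoeffding's inequality give $\Pb_\theta(N\geq k,\ N'<bk/2)\leq e^{-b^2k/2}$. This proves
the tail bound.

Consider a date that is not revealing. If the common action is zero, every type with
$x\geq1/2$ must test, and below $1/2$ the gain increases with $x$. If the common action
is one, every type who tests has $x\geq1/(2-p)$, where the gain is nondecreasing. Either
way $A_t$ is an upper set.
\end{proof}

\subsection{Public offers}\label{app:offers}

Let $\mathcal G_t$ be generated by the actions before $t$ and the offers through $t$.
Put $\zeta_t=\Ex_0[Z_{t-1}\mid\mathcal G_t]$ and
$\bar\kappa_t=\Ex_0[\kappa_t\mid\mathcal G_t]$. Let $\phi_t$ be the probability of proof
at $t$ in state one, given $\mathcal G_t$ and no earlier proof. Then
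\[
 \zeta_t\phi_t=\Ex_0[p\beta_{A_t}z_t\mid\mathcal G_t],\qquad
 \Ex_0[\zeta_{t+1}\mid\mathcal G_t]=\zeta_t(1-\phi_t),
\]
with $\beta_\varnothing=0$. We claim that
\begin{equation}\label{eq:puboffer}
 \bar\kappa_t\leq K\phi_t+K\zeta_t\phi_t .
\end{equation}
The proof of Lemma~\ref{lem:budget}, with $v_t$ for $V$, gives
$\bar\kappa_t\leq K(1+v_t)\zeta_t\phi_t$. This settles the case $v_t\leq2c/p$. At larger
offers a type who abstains has $x\leq c/(pv_t)<1/2$. So for a constant $K'$, either all
types test or $z_t\leq K'/v_t$. It follows that
$\zeta_t\phi_t\geq p(\zeta_t-K'/v_t)$. If $v_t\zeta_t\leq2K'$, the bound from
Lemma~\ref{lem:budget} again gives \eqref{eq:puboffer}. If not, $\phi_t\geq p/2$, and
\eqref{eq:puboffer} holds because virtual costs are bounded.

Let $\sigma$ be the first date with $\zeta_t\leq1/M$. The process
$\zeta_t\exp(\sum_{s<t}\phi_s)$ is a nonnegative supermartingale with initial mean one.
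The maximal inequality gives
$\Pb_0(\sum_{t<\sigma}\phi_t>1+\log M+k)\leq e^{-k}$ for $k\geq0$. Also
$\sum_t\Ex_0[\zeta_t\phi_t]\leq1$. By \eqref{eq:puboffer}, the expected virtual cost
before $\sigma$ is at most $K\log M$. By Lemma~\ref{lem:budget}, the expected virtual
cost from $\sigma$ on is at most $M\Ex_0[\zeta_\sigma;\sigma<\infty]\leq1$. This
completes the proof of Proposition~\ref{prop:public}.\qed

\subsection{The functions $y$ and $C$}

The rest of the appendix proves Theorem~\ref{thm:time}. Limits are taken as in its
statement, and $\eps$ is always small enough.

Since $\Psi(v)=I_{\max}+O(v)$, we have $J(u)=I_{\max}\log(1/u)+O(1)$ as $u\to0$. The
maximum in \eqref{eq:C} is attained, and $y$ is increasing. For $0<a<1$,
\[
 (1-a)x/J(ax)\leq y(x)\leq x/J(x).
\]
Hence $y(x)\sim x/(I_{\max}\log(1/x))$ as $x\to0$, which gives the special case noted
after the theorem. Also $y(x)\asymp x/\log(2+1/x)$ on any interval $(0,x_1]$ with
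$x_1<\gamma$. On such an interval it follows that, uniformly in $x$ as $\delta\to0$,
\begin{equation}\label{eq:reg}
 C((1\pm\delta)x)=(1+O(\delta))\,C(x).
\end{equation}
It also follows that $M^2C(E/M)\asymp E^2/\log(2+M/E)$, which is of larger order than
$E$.

In the next two subsections $k$ is a large fixed integer and $\delta=1/k$. Constants
denoted by $K$ may depend on $k$. We let $k\to\infty$ after $\eps\to0$.

\subsection{The lower bound when failure is not good news}\label{app:neglower}

Assume $(1-p)\Lambda\leq1$ and fix a policy with risk at most $\eps$ at date $T$. By
Lemma~\ref{lem:monotone}, $Z$ is nonincreasing and $S_T\leq\eps/\pi$.

\begin{lemma}\label{lem:speed}
Suppose that $\xi>0$, $h>0$, and $u\in[1/M,\gamma)$ satisfy
\begin{equation}\label{eq:dual}
 \xi-J(u)/h\geq(1+\delta)Mu .
\end{equation}
Then for all dates $0\leq t'\leq t''\leq T$,
\[
 \delta(S_{t'}-S_{t''})\leq e^{h(t''-t')}\big(\gamma MS_{t''}+K\xi e^{\xi}S_T\big).
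\]
\end{lemma}

\begin{proof}
Put $\bar\lambda=(\gamma/u)e^{h(t''-t')}$ and
$\lambda_s=\min\{e^{h(s-t')},\bar\lambda\}$. Define
\[
 X=\sum_{t'<s\leq T}\lambda_s\kappa_s,\qquad
 W=\sum_{t'<t\leq t''}\lambda_t(S_{t-1}-S_t)\geq S_{t'}-S_{t''}.
\]
Lemma~\ref{lem:budget} gives
\begin{equation}\label{eq:Xupper}
 \Ex_0X\leq MW+M\bar\lambda S_{t''} .
\end{equation}

Fix $t\in(t',t'']$. For $s>t$ we have
$u\lambda_s/\lambda_t\geq\min\{ue^{h(s-t)},\gamma\}$. By the definition of $\Psi$,
\[
 I_{A_s}\leq(u\lambda_s/\lambda_t)\kappa_s+\Psi(ue^{h(s-t)}).
\]
Sum over $s\in(t,T]$ and use $\sum_{j\geq1}\Psi(ue^{hj})\leq J(u)/h$. This gives
\[
 \Ex_0[\log(Z_t/Z_T)\mid\F_t]\leq(u/\lambda_t)\Ex_0[X\mid\F_t]+J(u)/h .
\]
Let $B_t=\{Z_t<e^\xi Z_T\}$. Since $Z$ is nonincreasing,
$\log(Z_t/Z_T)\geq\xi-\xi\one_{B_t}$. With \eqref{eq:dual} and $1/u\leq M$ we obtain
\begin{equation}\label{eq:cond}
 \Ex_0[X\mid\F_t]\geq M\lambda_t\big(1+\delta-\xi\,\Pb_0(B_t\mid\F_t)\big).
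\end{equation}

The decrements $Z_{t-1}-Z_t$ are nonnegative and $\F_t$-measurable, and their sum is at
most one on every path. Their sum over the dates at which $B_t$ holds is at most
$e^{K_0+\xi}Z_T$, as one sees by telescoping from the first such date. Multiply
\eqref{eq:cond} by $Z_{t-1}-Z_t$, sum over $t\in(t',t'']$, and take expectations. Then
\[
 \Ex_0X\geq(1+\delta)MW-Me^{h(t''-t')}\xi e^{K_0+\xi}S_T .
\]
Comparing this with \eqref{eq:Xupper} proves the lemma.
\end{proof}

For $0\leq i\leq k-1$, let $t_i$ be the first date with $S_{t_i}\leq e^{-i\delta E}$.
Then $t_0=0$, $t_i\leq T$, and $S_{t_i}\geq(1-p)e^{-i\delta E}$. Put
$M^+=(1+\delta)M$. For $i\leq k-2$ take
\[
 \xi=(1-(i+1)\delta)E,\qquad 1/h=M^+y\big((\xi-2)/M^+\big).
\]
A maximizer $u$ in \eqref{eq:C} satisfies $\xi-2-J(u)/h=M^+u$. If $u<1/M$, replace it
by $1/M$. This lowers $J(u)$ and raises $M^+u$ by at most two, so \eqref{eq:dual}
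holds.

Apply Lemma~\ref{lem:speed} between $t_i$ and $t_{i+1}$. Its left side is at least
$e^{-i\delta E}/K$, and the term in parentheses on its right is at most
$KMe^{-(i+1)\delta E}$. Hence
$h(t_{i+1}-t_i)\geq\delta E-\log(KM)=(1-o(1))\delta E$. Since $y$ is increasing,
\[
 T\geq(1-o(1))\sum_{j=1}^{k-1}\delta E\,M^+y\Big(\frac{j\delta E-2}{M^+}\Big)
 \geq(1-o(1))\,M^2C\big((1-3\delta)E/M\big).
\]
By \eqref{eq:reg} this proves the lower bound in part (i).

\subsection{A plan that attains the bound}

Continue to assume $(1-p)\Lambda\leq1$. No pool has more weight than mass, so only
\eqref{eq:ic} needs checking. Put
\[
 L=E+\log(k+2),\qquad n'=\lceil L/p\rceil,\qquad M^-=(1-4\delta)M .
\]
Inviting all types for $n'$ dates multiplies $Z$ by at most $e^{-L}$.

\begin{lemma}\label{lem:search}
Let $\delta L\leq\xi\leq L$ and $1/h=M^-y((1+\delta)\xi/M^-)$. There is a search that
always ends with $Z\leq e^{-\xi}$ and lasts at most $o(E/h)$ dates. If it starts
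according to \eqref{eq:start}, then at every date $t$ the pool of every nonempty upper
set $A$ satisfies $Mp\beta_Af-\kappa_Ag\geq d_t$.
\end{lemma}

\begin{proof}
For large $k$ the argument of $y$ stays bounded away from $\gamma$. Thus
$1/h\asymp E/\log(2+M/E)$, and $h\to0$. The search has an opening, a main part, and a
repair. We describe the main part first.

Choose $u\in(0,\gamma)$ with $\Psi(u)=M^-hu$, and let $u_j=ue^{hj}$. For each $j\geq0$
with $u_j<\gamma$, invite a set $A(j)$ that attains $\Psi(u_j)$. Since $u\geq1/(KM)$,
this takes $O((\log M)/h)$ dates. We have $\Psi(v)\geq I_{A(j)}-v\kappa_{A(j)}$ for all
$v$, with equality at $u_j$. Therefore
\[
 \frac{\Psi(u_j)-\Psi(u_{j+1})}{e^h-1}\leq u_j\kappa_{A(j)}
 \leq\frac{\Psi(u_{j-1})-\Psi(u_j)}{1-e^{-h}} .
\]
Sum the first inequality over $j\geq0$ and the second over $j\geq1$. As
$\kappa_{A(0)}$ is bounded,
\begin{equation}\label{eq:load}
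 \sum_je^{hj}\kappa_{A(j)}=(1+o(1))M^- .
\end{equation}
The choice of $h$ implies $J(u)/h+M^-u\geq(1+\delta)\xi$. Hence
\[
 \sum_jI_{A(j)}=\sum_j\Psi(u_j)+u\sum_je^{hj}\kappa_{A(j)}
 \geq\frac{J(u)}h+(1-o(1))M^-u\geq(1+\delta/2)\xi .
\]

If the main part lowers $\log Z$ by less than $\xi$, the repair invites all types for
$n'$ dates. In state zero the falls in $\log Z$ during the main part are independent
and lie in $[0,K_0]$. By Chernoff's bound the repair has probability at most
$e^{-E/K}$.

Fix $m$ with $(1-p\beta_H)^m\leq\delta$. The opening draws a nonempty upper set $A$ with
probability $\rho_A$ and invites it for $m$ dates. The whole search lasts $o(E/h)$
dates, so $e^{hj}=e^{o(E)}$ at every date $j$ counted from its start. Let $Q_A$ be the
sum of $e^{hj}\kappa_A\Pb_0(A\text{ is invited }j\text{ dates after the start})$ over
the main part and the repair. It does not depend on $\rho$. By \eqref{eq:load} and the
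bound on the repair, $\sum_AQ_A\leq(1-3\delta)M$. If there are $\nu$ nonempty upper
sets, we can therefore choose
\[
 \rho_A\geq\frac{Q_A}{(1-\delta)M}+\frac\delta\nu .
\]
At date $t$ the pool of $A$ has
\[
 Mp\beta_Af\geq d_tM\rho_A\big(1-(1-p\beta_A)^{\min\{t,m\}}\big),\qquad
 \kappa_Ag\leq d_t\big(K+Q_A\one\{t>m\}\big).
\]
The first bound counts only the opening. For $t\leq m$ and for $t>m$ alike, the
difference is at least $d_t(M/K-K)\geq d_t$.
\end{proof}

The sponsor now draws a class $i\in\{0,\ldots,k\}$. Class $i\geq1$ has probability
$w_i=e^{-i\delta L}$, and class zero has the remaining probability $w_0$. Class $i$
uses Lemma~\ref{lem:search} with $\xi_i=\max\{1-i\delta,\delta\}L$ and the associated
$h_i$. Divide time into consecutive windows numbered $0,\ldots,k$. Window $i<k$ has
$\lceil(1+\delta)\delta L/h_i\rceil\geq n'$ dates, and window $k$ has $n'$ dates.

Class $i$ counts its random start from the beginning of window $i$, and its search is
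interrupted when that window ends. If $i<k$ and the search is unfinished, the sponsor
invites all types on the first $n'$ dates of the next window. These unfinished
histories have mass at most
\[
 w_i\,e^{-(1+\delta)\delta L+o(E)}\leq w_{i+1}\,e^{-\delta^2L+o(E)} .
\]
On those $n'$ dates class $i+1$ supplies a surplus of at least
$w_{i+1}d_t=w_{i+1}e^{-o(E)}$ in \eqref{eq:ic}, which covers their virtual cost. Thus
\eqref{eq:ic} holds at every date.

The finished histories of each class $i<k$ have weight at most
$w_ie^{-\xi_i}\leq e^{-L}$. The unfinished ones end with total weight at most $e^{-L}$,
and so does class $k$. The final risk is at most $(k+2)e^{-L}=\eps$. For large $k$ the
number of dates is at most
\[
 (1+\delta)\sum_{j=1}^k\delta L\,M^-y\Big(\frac{(1+\delta)j\delta L}{M^-}\Big)+O(E)
 \leq M^2C\big((1+8\delta)E/M\big)+O(E).
\]
With \eqref{eq:reg}, this completes the proof of part (i).\qed

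\subsection{The lower bound when failure can be good news}

Call a date before proof \emph{active} if it is revealing or $A_t\neq\varnothing$. Only
active dates change $Z$. In state one, each date with $A_t\neq\varnothing$ yields proof
with probability at least $p\min_sb_1(s)$. Together with Lemma~\ref{lem:actions}, this
gives a geometric tail for the number of active dates in state one. Consequently the
event $\{Z_t>a\}$ has weight at most $Ka^{-1/K}$ for all $t$ and $a\geq1$.

Given an event of weight $f>0$ and mass $g$, choose $a$ to make this bound equal to
$f/2$. Then $ag\geq f/2$. After enlarging $K$ we obtain, under every policy,
\begin{equation}\label{eq:holder}
 g\geq f^K/K .
\end{equation}

Suppose the risk at $T$ is at most $\eps$. Let $m=\lfloor E/(4K_0)\rfloor$, and let
$\delta>0$ be a small constant, on which $K$ does not depend here. Take $t\leq T$ with
$S_t\geq e^{-\delta E}$. The event $G=\{Z_t\geq S_t/2\}$ has weight at least $S_t/2$. By
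\eqref{eq:holder} its mass satisfies $g\geq S_t^K/K$.

Suppose that $G$ occurs, that $N\leq m$, and that $A_s=\varnothing$ for all
$s\in(t+m,T]$. There are then at most $2m$ active dates in $(t,T]$, so
$Z_T\geq\frac12e^{-(\delta+1/2)E}$. By \eqref{eq:minrisk} and Markov's inequality this
has probability at most $Ke^{-(1/2-\delta)E}$ in state zero. If $\delta$ is small
enough,
\[
 \Pb_0\big(A_s\neq\varnothing\text{ for some }s\in(t+m,T]\big)
 \geq g-Ke^{-m/K}-Ke^{-(1/2-\delta)E}\geq g/2 .
\]
In particular $T>t+m$. Nonempty sets have virtual cost at least $1/K$, so
Lemma~\ref{lem:budget} gives $MS_{t+m}\geq S_t^K/K$.

Put $l_j=-\log S_{jm}$. We have shown that if $jm\leq T$ and $l_j\leq\delta E$, then
$(j+1)m<T$ and $l_{j+1}\leq K(l_j+\log M)$. Since $l_0=0$, induction gives
$l_j\leq(2K)^j\log M$ for as long as this bound is at most $\delta E$. Hence
$T\geq E\log(E/\log M)/K$, the lower bound in part (ii).

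\subsection{Setting promising histories aside}

Assume $(1-p)\Lambda>1$. Write $\alpha=\alpha_H=\kappa_H$, $\beta=\beta_H$, and
$r=(1-p)\beta$. Then $\alpha<r\leq1-p\beta$, and we can fix $\vartheta\in(1,2]$ with
$r^\vartheta>\alpha$. Put $L=E+2$ and $n=\lceil L/(p\beta)\rceil$. Choose constants
$h_0,\zeta\in(0,1/10)$ with
\[
 e^{h_0}(L+K_1)<(1-\zeta)\gamma M,\qquad 1+2\zeta\leq\bar z .
\]
For a large constant integer $m_0$, chosen below, let
\[
 m_1=m_0+\left\lfloor\frac{\log(\gamma M/E)}{\log(1/r)}\right\rfloor,\qquad
 m_{j+1}=\lceil\vartheta m_j\rceil\quad(j\geq1).
\]
Then
\begin{equation}\label{eq:m1}
 Mr^{m_1}\geq r^{m_0}E/\gamma .
\end{equation}
Let $j^*$ be the first $j\geq1$ with $r^{m_j}\leq e^{-L}$. For $1\leq j<j^*$ we have
$m_{j+1}-m_j\leq m_j\leq n$. The plan has three stages.

\smallskip\noindent\emph{Forming a reserve.}
With probability $\zeta$, invite $H$ on each of the first $m_1$ dates. Let $R_1$ be the
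event that this happens and all $m_1$ agents test and fail. It has mass
$\zeta\alpha^{m_1}$ and weight $\zeta r^{m_1}$. During this stage the ratio of weight to
mass is one in the uninvited pool and lies in $[r^{m_1},1]$ in the invited pool. So
\eqref{eq:ic} holds by \eqref{eq:m1}. Call the histories outside $R_1$ \emph{ordinary}.
Together they have a ratio of weight to mass in $[1-\zeta,1]$.

\smallskip\noindent\emph{Searching the ordinary histories.}
On these histories run the random-start plan with $h=h_0/n$, measuring the likelihood
ratio from the beginning of this stage. Stop after $K_2n$ dates, where the integer
$K_2$ is chosen below. By Lemma~\ref{lem:start} the invited pool satisfies both
conditions of Lemma~\ref{lem:implement}. The uninvited ordinary histories have mass at
least $(1-\zeta)(1-h_0)>1/2$ and no more weight than mass. Adding $R_1$ leaves the ratio
below $1+2\zeta\leq\bar z$.

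At the end of this stage the unfinished ordinary histories have mass and weight at most
$\eta=e^{-h_0(K_2-1)}$. We require $\eta\leq1/10$. The finished ones then have mass at
least $3/4$ and weight at most $2e^{-L}$. The total weight is at most $1/4$.

\smallskip\noindent\emph{Searching the reserve.}
There follow $j^*$ rounds of $n$ dates. On the unfinished ordinary histories, invite $H$
throughout round one. Draw $U$ uniformly from $\{1,\ldots,n\}$. On $R_j$, with $j<j^*$,
begin inviting $H$ at the $U$th date of round $j$. If the first $m_{j+1}-m_j$ agents all
test and fail, suspend the invitations and place the history in $R_{j+1}$. Otherwise
continue until $n$ agents have been invited, and then stop for good. On $R_{j^*}$ issue
one invitation, at the $U$th date of round $j^*$. Just before its invitations begin,
$R_j$ has mass $g_j=\zeta\alpha^{m_j}$ and weight $f_j=\zeta r^{m_j}$.

At each date of round $j$ the invited pool has weight at least $f_j/n$. Its mass is at
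most $\eta+g_1$ if $j=1$. It is at most $g_{j-1}$ if $j\geq2$, because
$R_j\subset R_{j-1}$. The ratio $M/n$ is bounded away from zero, and
\[
 f_1/g_1\geq(r/\alpha)^{m_0},\qquad
 f_j/g_{j-1}\geq r\,(r^\vartheta/\alpha)^{m_0}\quad(j\geq2).
\]
Choose $m_0$ so large that $Mp\beta f_1/n>2\alpha g_1$, that
$Mp\beta f_j/n>\alpha g_{j-1}$ for $j\geq2$, and that $\sum_jf_j\leq1$. By
\eqref{eq:m1}, $Mf_1/n$ is bounded away from zero. We can then choose the constant $K_2$
so that $Mp\beta f_1/n>2\alpha\eta$. Thus \eqref{eq:ic} holds in every round.

The invited pool may now be so favorable that an agent would take action one without
proof. Whenever its weight exceeds its mass, also invite $H$ on the finished ordinary
histories, with an independent probability that makes the weight and mass of the pool
equal. Such a probability exists because those histories have mass at least $3/4$ and
the total weight is at most $1/4$. The enlarged pool satisfies \eqref{eq:ic} since
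$Mp\beta>\alpha$. With or without this adjustment the invited mass is at most $1/4$, so
the uninvited pool has less weight than mass. The extra invitations only lower the
weight of histories that were already finished. Lemma~\ref{lem:implement} therefore
applies.

At the end the ordinary histories have weight at most $3e^{-L}$. Those in $R_j$ but not
in $R_{j+1}$ have weight at most $f_j(1-p\beta)^n\leq f_je^{-L}$, and $R_{j^*}$ has
weight at most $e^{-L}$. The risk is at most $5e^{-L}<\eps$. The plan uses
\[
 m_1+(K_2+j^*)n=O\big(E\log(E/m_1)\big)
\]
dates. If $M\geq E^2$, then $m_1\asymp\log M$. If $M<E^2$, then both $\log(E/m_1)$ and
$\log(E/\log M)$ are of order $\log E$. In either case the number of dates is
$O(E\log(E/\log M))$. This completes the proof of Theorem~\ref{thm:time}.\qed

\begin{thebibliography}{99}

\bibitem[Banerjee(1992)]{Banerjee1992}
Banerjee, A.V. (1992). A simple model of herd behavior.
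\textit{Quarterly Journal of Economics} 107(3), 797--817.

\bibitem[Bikhchandani et~al.(1992)]{BHW1992}
Bikhchandani, S., Hirshleifer, D., Welch, I. (1992). A theory of fads, fashion, custom,
and cultural change as informational cascades.
\textit{Journal of Political Economy} 100(5), 992--1026.

\bibitem[Brandl et~al.(2026)]{BHJ2026}
Brandl, F., Huang, W., Jain, A. (2026). On the inefficiency of social learning.
arXiv:2602.08812.

\bibitem[Bretagnolle and Huber(1979)]{BH1979}
Bretagnolle, J., Huber, C. (1979). Estimation des densit\'es: risque minimax.
\textit{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 47, 119--137.

\bibitem[Che and H\"orner(2018)]{CH2018}
Che, Y.-K., H\"orner, J. (2018). Recommender systems as mechanisms for social learning.
\textit{Quarterly Journal of Economics} 133(2), 871--925.

\bibitem[Cheredina and Lukyanov(2025)]{CL2025}
Cheredina, D., Lukyanov, G. (2025). Verification and the risk of a wrong cascade.
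arXiv:2508.20538.

\bibitem[Chernoff(1959)]{Chernoff1959}
Chernoff, H. (1959). Sequential design of experiments.
\textit{Annals of Mathematical Statistics} 30(3), 755--770.

\bibitem[Ely et~al.(2023)]{EGKR2023}
Ely, J.C., Georgiadis, G., Khorasani, S., Rayo, L. (2023). Optimal feedback in contests.
\textit{Review of Economic Studies} 90(5), 2370--2394.

\bibitem[Gershkov and Szentes(2009)]{GS2009}
Gershkov, A., Szentes, B. (2009). Optimal voting schemes with costly information
acquisition. \textit{Journal of Economic Theory} 144(1), 36--68.

\bibitem[Glazer et~al.(2021)]{GKP2021}
Glazer, J., Kremer, I., Perry, M. (2021). The wisdom of the crowd when acquiring
information is costly. \textit{Management Science} 67(10), 6443--6456.

\bibitem[Halac et~al.(2017)]{HKL2017}
Halac, M., Kartik, N., Liu, Q. (2017). Contests for experimentation.
\textit{Journal of Political Economy} 125(5), 1523--1569.

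\bibitem[Ivanik and Lukyanov(2025)]{IL2025}
Ivanik, V., Lukyanov, G. (2025). Contrarian incentives and costly social learning.
arXiv:2508.21446.

\bibitem[Jakobsen et~al.(2016)]{JSC2016}
Jakobsen, S.K., S{\o}rensen, T.B., Conitzer, V. (2016). Timeability of extensive-form
games. In \textit{Proceedings of the 2016 ACM Conference on Innovations in Theoretical
Computer Science}. arXiv:1502.03430.

\bibitem[Koh and Li(2026)]{KohLi2026}
Koh, A., Li, R. (2026). Balanced social learning. arXiv:2610.25814.

\bibitem[Kremer et~al.(2014)]{KMP2014}
Kremer, I., Mansour, Y., Perry, M. (2014). Implementing the ``wisdom of the crowd.''
\textit{Journal of Political Economy} 122(5), 988--1012.

\bibitem[Smith and S{\o}rensen(2000)]{SS2000}
Smith, L., S{\o}rensen, P. (2000). Pathological outcomes of observational learning.
\textit{Econometrica} 68(2), 371--398.

\bibitem[Verd\'u(1990)]{Verdu1990}
Verd\'u, S. (1990). On channel capacity per unit cost.
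\textit{IEEE Transactions on Information Theory} 36(5), 1019--1030.

\bibitem[Wald(1945)]{Wald1945}
Wald, A. (1945). Sequential tests of statistical hypotheses.
\textit{Annals of Mathematical Statistics} 16(2), 117--186.

\end{thebibliography}
\end{document}
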